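# A Symmetry Proof of Robustness for the Cryo-EM w-Estimator

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Huang and Tagare proposed a correlation-weighted w-estimator for class averaging in Cryogenic Electron Microscopy (cryo-EM). They bounded the norm of a certain matrix and showed that, when the bound is below one, the influence of an outlier vanishes with its correlation to the signal. We reach this conclusion by one orthogonal change of variables, without estimating any integral. For a nonzero signal in their model of white Gaussian noise and uniformly distributed nonnegative contrast, the argument gives the influence function explicitly for every positive tuning parameter. It needs neither their numerical condition nor their approximation of Fisher consistency. We also give a short, separate derivation of their norm bound.**

## I. INTRODUCTION

Single Particle Reconstruction in cryo-EM recovers the structure of a macromolecule from noisy projection images. Images with a common viewing direction are averaged to suppress the noise, and contaminants or misaligned particles distort this average. Remedies include identifying anomalous images [1] and replacing the Gaussian noise model with a heavy-tailed one [2].

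Huang and Tagare [3] instead weight each image by its absolute correlation with the current average, times an exponential damping factor. Their main theorem [3, Proposition 2] concerns the influence function (IF) of this estimator and has two parts. First, a matrix $M$ that occurs in the IF has norm at most an explicit number $B$. Second, if $B<1$, the IF tends to zero along images whose correlation with the signal tends to zero and whose component along the signal stays finite. The proof differentiates the weight, bounds two high-dimensional integrals, and treats the estimator as exactly Fisher consistent. The condition $B<1$ is then checked numerically. The estimator is studied further in a journal article [4], whose text we have not been able to consult. Our comparison is with the proof in [3], the simplest one known to us.

The purpose of $B$ is to show that a Jacobian is invertible. We observe that symmetry already forces this. An orthogonal map exchanges the direction of the estimate with that of the signal, after which the weight no longer depends on the estimate. The eigenvalues of the Jacobian can then be read off, and they are visibly nonzero. Robustness follows from a one-line inequality. This route computes no derivative of the weight and uses no integral estimate, special function or numerical check.

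The ingredients are classical. Moving a derivative from the estimating function to the model density is standard for Fisher consistent M-estimators [5]. Using group invariance to reduce the matrices of M-estimation to a few constants is developed by Chang and Ko [6] and by Chang and Rivest [7]. Our contribution is to apply these ideas to this estimator, where they remove the hypotheses and the estimates together. The inequality $\|M\|\le B$ is no longer needed, but we prove it too, so that the whole theorem is covered. That part condenses the argument of [3] and keeps its pointwise inequalities.

Section II sets up the model and states two propositions. Section III discusses their scope, and Section IV concludes. The appendix contains the proofs, which use no result of [3].

## II. METHOD

### A. Image Model

As in [3], an inlier image with $p\ge3$ pixels is

$$\mathbf y=s\boldsymbol\theta+\mathbf n, \tag{1}$$

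where $\boldsymbol\theta\ne\mathbf 0$ is the signal, $\mathbf n\sim N(\mathbf 0,\sigma^2\mathbf I)$, and the contrast $s$ is independent of $\mathbf n$ and uniform on $[a,b]$ with $0\le a<b$. We write $F$ for the distribution of $\mathbf y$, $g(\mathbf y|\boldsymbol\theta)$ for its density, and $E$ for expectation over $(s,\mathbf y)$.

We take $\sigma=1$. The general case follows by dividing images and signal by $\sigma$ and replacing the parameter $\beta$ below by $\beta\sigma^2$. We choose coordinates in which $\boldsymbol\theta=\lambda\mathbf e$, where $\lambda=\|\boldsymbol\theta\|$ and $\mathbf e$ is the first basis vector, and we put $\mathbf P=\mathbf I-\mathbf e\mathbf e^\intercal$. The model has two evident properties.

**(S1)** The coordinates $y_2,\dots,y_p$ are independent standard normals, independent of $(s,y_1)$. Permuting them or changing their signs preserves the joint law.

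**(S2)** The density $g_1$ of $y_1$ is a mixture of normal densities with positive means, so $g_1(y)>g_1(-y)$ for $y>0$. Pairing $y_1$ with $-y_1$ therefore gives $E[\operatorname{sign}(y_1)f(\mathbf y)]\ge0$ for every integrable $f\ge0$ that is even in $y_1$. The inequality is strict if $f>0$ almost everywhere.

### B. The Estimator

Fix $\beta>0$. For nonzero $\mathbf x$ and $\mathbf t$, with $\mathbf v=\mathbf t/\|\mathbf t\|$, the weight of [3] is

$$w(\mathbf x,\mathbf t)=\frac{|\mathbf x^\intercal\mathbf v|}{\|\mathbf x\|}\exp\Big[-\beta\big(\|\mathbf x\|^2-(\mathbf x^\intercal\mathbf v)^2\big)\Big]. \tag{2}$$

It lies in $[0,1]$. It is unchanged when $\mathbf t$ is rescaled, and when the same orthogonal map is applied to both arguments. The w-estimate $\mathbf T(G)$ at a distribution $G$ is a solution $\mathbf t$ of

$$\int w(\mathbf y,\mathbf t)(\mathbf y-\mathbf t)\,\mathrm dG(\mathbf y)=\mathbf 0. \tag{3}$$

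Let $\boldsymbol\Psi(\mathbf t)$ be the left side of (3) for $G=F$, and define

$$W=E[w(\mathbf y,\boldsymbol\theta)],\qquad V=E[s\,y_2^2\,w(\mathbf y,\boldsymbol\theta)],\qquad \alpha=\frac{E[y_1w(\mathbf y,\boldsymbol\theta)]}{\lambda W}. \tag{4}$$

The constants $W$ and $V$ are means of positive quantities, and $\alpha>0$ by (S2). By (S1), $\boldsymbol\Psi(c\boldsymbol\theta)=W(\alpha-c)\boldsymbol\theta$ for $c\ne0$. Thus (3) has exactly one solution on the line of the signal,

$$\mathbf T(F)=\alpha\boldsymbol\theta .$$

This is the solution studied in [3], where $\alpha$ is then approximated by $1$. We keep its exact value.

### C. The Influence Function

For an image $\mathbf x\ne\mathbf 0$, let $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_{\mathbf x}$, where $\Delta_{\mathbf x}$ is the point mass at $\mathbf x$. The influence function $IF(\mathbf x;\mathbf T,F)$ is the derivative of $\mathbf T(F_\epsilon)$ at $\epsilon=0$ [5]. Both propositions below assume the setting of Sections II-A and II-B.

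**Proposition 1** For each $\mathbf x\neq\mathbf 0$ and all sufficiently small $\epsilon$, equation (3) with $G=F_\epsilon$ has a unique solution $\mathbf T(F_\epsilon)$ near $\alpha\boldsymbol\theta$. The influence function exists and equals

$$IF(\mathbf x;\mathbf T,F)=\Big[\frac1W\,\mathbf e\mathbf e^\intercal+\frac\alpha V\,\mathbf P\Big]\,w(\mathbf x,\boldsymbol\theta)(\mathbf x-\alpha\boldsymbol\theta). \tag{5}$$

In place of (5), Huang and Tagare use the following expression, derived under the assumption $\alpha=1$:

$$IF_0(\mathbf x)=[\mathbf I-M(\boldsymbol\theta)]^{-1}\frac{w(\mathbf x,\boldsymbol\theta)(\mathbf x-\boldsymbol\theta)}{W},\qquad M(\boldsymbol\theta)=\frac1W E\Big[(\mathbf y-\boldsymbol\theta)\frac{\partial w}{\partial\mathbf t}(\mathbf y,\boldsymbol\theta)\Big]. \tag{6}$$

For $u>0$ and $k=\beta+\frac12$, their bound is

$$B=\frac{Q_1\,\Gamma(\frac{p-2}2)}{Q_2\,\gamma(\frac{p-2}2,ku^2)}, \tag{7}$$

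where $\gamma$ is the lower incomplete gamma function and

$$Q_1=\iint\frac{|y_2|+2\beta y_1y_2^2}{\lambda}\,\exp(-ky_2^2)\,g_1(y_1)\,\mathrm dy_1\mathrm dy_2,$$

$$Q_2=\iint\frac{|y_1|}{\sqrt{y_1^2+y_2^2+u^2}}\,\exp(-ky_2^2)\,g_1(y_1)\,\mathrm dy_1\mathrm dy_2 .$$

We have corrected two apparent misprints. Read with $\sigma=1$, the printed $Q_1$ lacks the Gaussian factor $\exp(-y_2^2/2)$, and the exponent of the printed $Q_2$ retains $y_3^2+\dots+y_p^2$ after these variables have been integrated out. Both misprints can only increase $B$, so a bound by (7) implies the printed bound. The density of $y_1$ in [3] also differs from $g_1$ by a constant factor, which cancels in (7).

**Proposition 2** Let $\rho=|\mathbf x^\intercal\boldsymbol\theta|/(\|\mathbf x\|\|\boldsymbol\theta\|)$.

(i) For every $\mathbf x\neq\mathbf 0$ with $\rho<1$,

$$\|IF(\mathbf x;\mathbf T,F)\|\le\max\Big(\frac1W,\frac\alpha V\Big)\,\rho\,\Big(\alpha\lambda+\frac1{\sqrt{\beta(1-\rho^2)}}\Big). \tag{8}$$

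In particular, $IF(\mathbf x;\mathbf T,F)\to\mathbf 0$ as $\rho\to0$, uniformly in $\mathbf x$.

(ii) For every $u>0$, $\|M(\boldsymbol\theta)\|\le B$ in the operator norm. If $B<1$, then also $IF_0(\mathbf x)\to\mathbf 0$ as $\rho\to0$, uniformly in $\mathbf x$.

Part (i) is the robustness conclusion of [3] for the exact influence function. It requires neither $B<1$ nor a finite component along the signal, and its proof is independent of part (ii). Part (ii) recovers the theorem in the form stated in [3].

## III. RESULTS

Two consequences of the formulas show how far the robustness extends.

### A. Weak Signals

Since $E[y_1]>0$, we have $Q_1\ge1/(\lambda k)$. Also $Q_2\le\sqrt{\pi/k}$ and $\gamma\le\Gamma$, so

$$B\ge\frac1{\lambda\sqrt{\pi k}}\qquad\text{for every }u>0.$$

When $\lambda\le1/\sqrt{\pi k}$, no choice of $u$ satisfies the condition $B<1$. Proposition 2(i) still applies, so it covers strictly more cases than the theorem of [3].

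### B. Highly Correlated Images

By (8), the influence function is bounded on each cone $\rho\le\rho_0$ with $\rho_0<1$. It is not bounded on the whole image space, because (5) gives $IF(c\boldsymbol\theta;\mathbf T,F)=(c-\alpha)\boldsymbol\theta/W$. Some restriction on the outliers, such as the restriction on correlation made here and in [3], is therefore necessary.

## IV. CONCLUSIONS

Under the image model (1), the robustness of the Huang–Tagare estimator to weakly correlated outliers follows from orthogonal symmetry and the decay of the weight. It holds for every nonzero signal and every $\beta>0$. The tuning parameter affects the constants in (8), but no numerical condition is needed for the influence of such outliers to vanish in the limit.

## APPENDIX

### A. Proof of Proposition 1

For $\mathbf t$ near $\alpha\boldsymbol\theta$ and $\mathbf v=\mathbf t/\|\mathbf t\|$, let

$$\mathbf H_{\mathbf t}=2\,\frac{(\mathbf e+\mathbf v)(\mathbf e+\mathbf v)^\intercal}{\|\mathbf e+\mathbf v\|^2}-\mathbf I .$$

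This is the negative of a Householder reflection. It is orthogonal, depends smoothly on $\mathbf t$, and exchanges $\mathbf e$ and $\mathbf v$. The substitution $\mathbf y=\mathbf H_{\mathbf t}\mathbf z$ gives

$$\boldsymbol\Psi(\mathbf t)=\mathbf H_{\mathbf t}\,\mathbf J(\mathbf t),\qquad \mathbf J(\mathbf t)=\int w(\mathbf z,\boldsymbol\theta)\,(\mathbf z-\|\mathbf t\|\mathbf e)\,g(\mathbf z|\lambda\mathbf v)\,\mathrm d\mathbf z. \tag{9}$$

The weight in (9) is bounded and free of $\mathbf t$, and $g$ is a Gaussian mixture with bounded $s$. Hence $\mathbf J$ is smooth and may be differentiated under the integral.

At $\mathbf t=\alpha\boldsymbol\theta$, the derivatives of $\|\mathbf t\|$ and $\lambda\mathbf v$ are $\mathbf e^\intercal$ and $\mathbf P/\alpha$. Differentiating the $N(s\boldsymbol\mu,\mathbf I)$ density in $\boldsymbol\mu$ multiplies it by $s(\mathbf z-s\boldsymbol\mu)^\intercal$. Using $\mathbf P\boldsymbol\theta=\mathbf 0$ and then (S1),

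$$\mathbf J'(\alpha\boldsymbol\theta)=-W\mathbf e\mathbf e^\intercal+\frac1\alpha E\big[s\,w(\mathbf y,\boldsymbol\theta)(\mathbf y-\alpha\boldsymbol\theta)(\mathbf P\mathbf y)^\intercal\big]=-W\mathbf e\mathbf e^\intercal+\frac V\alpha\mathbf P .$$

Since $\mathbf J(\alpha\boldsymbol\theta)=\mathbf 0$ and $\mathbf H_{\alpha\boldsymbol\theta}=\mathbf e\mathbf e^\intercal-\mathbf P$, we obtain

$$\boldsymbol\Psi'(\alpha\boldsymbol\theta)=-W\mathbf e\mathbf e^\intercal-\frac V\alpha\mathbf P . \tag{10}$$

This matrix is invertible because $W$, $V$ and $\alpha$ are positive.

For $G=F_\epsilon$, equation (3) reads

$$(1-\epsilon)\boldsymbol\Psi(\mathbf t)+\epsilon\,w(\mathbf x,\mathbf t)(\mathbf x-\mathbf t)=\mathbf 0. \tag{11}$$

If $x_1\ne0$, the left side is smooth near $(\mathbf t,\epsilon)=(\alpha\boldsymbol\theta,0)$. The implicit function theorem gives a locally unique solution with derivative $-\boldsymbol\Psi'(\alpha\boldsymbol\theta)^{-1}w(\mathbf x,\boldsymbol\theta)(\mathbf x-\alpha\boldsymbol\theta)$, which is (5).

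If $x_1=0$, then $w(\mathbf x,\boldsymbol\theta)=0$, so $\alpha\boldsymbol\theta$ solves (11) for every $\epsilon$ and both sides of (5) vanish. This solution is locally unique for small $\epsilon$: by (10), $\|\boldsymbol\Psi(\mathbf t)\|$ is at least a positive constant times $\|\mathbf t-\alpha\boldsymbol\theta\|$, while the second term of (11) is $O(\epsilon\|\mathbf t-\alpha\boldsymbol\theta\|)$. ∎

### B. Proof of Proposition 2

*Part (i).* We have $w(\mathbf x,\boldsymbol\theta)=\rho\exp[-\beta(1-\rho^2)\|\mathbf x\|^2]$. Since $r\exp(-r^2)\le1$, every $c>0$ satisfies

$$\|w(\mathbf x,\boldsymbol\theta)(\mathbf x-c\boldsymbol\theta)\|\le\rho\Big(c\lambda+\frac1{\sqrt{\beta(1-\rho^2)}}\Big). \tag{12}$$

Taking $c=\alpha$ and using (5) proves (8).

*Part (ii).* For $y_1\ne0$, logarithmic differentiation of (2) gives

$$\frac{\partial w}{\partial\mathbf t}(\mathbf y,\boldsymbol\theta)=\frac{w(\mathbf y,\boldsymbol\theta)}{\lambda}\Big(\frac1{y_1}+2\beta y_1\Big)(\mathbf P\mathbf y)^\intercal .$$

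Absorb the factor $\exp(-\beta\|\mathbf P\mathbf y\|^2)$ of $w$ into the distribution. That is, let $\widetilde E$ denote expectation when the coordinates are independent, $y_1$ has density $g_1$, and each other coordinate has density $\exp(-ky^2)/Z$ with $Z=\sqrt{\pi/k}$. The normalizing constants cancel in the ratio defining $M(\boldsymbol\theta)$, and (S1) gives $M(\boldsymbol\theta)=(A/D)\mathbf P$, where

$$A=\widetilde E\Big[\operatorname{sign}(y_1)\frac{y_2^2(1+2\beta y_1^2)}{\lambda\|\mathbf y\|}\Big],\qquad D=\widetilde E\,\frac{|y_1|}{\|\mathbf y\|}.$$

Property (S2) also holds for $\widetilde E$. Since $|y_1|,|y_2|\le\|\mathbf y\|$, it yields

$$0\le A\le\widetilde E\Big[\operatorname{sign}(y_1)\frac{|y_2|+2\beta|y_1|y_2^2}{\lambda}\Big]\le\frac{Q_1}Z .$$

The variable $k(y_3^2+\dots+y_p^2)$ is independent of $(y_1,y_2)$ and has the standard gamma law of shape $(p-2)/2$. Restricting the expectation $D$ to the event that this variable is at most $ku^2$ gives

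$$D\ge\frac{Q_2}Z\cdot\frac{\gamma(\frac{p-2}2,ku^2)}{\Gamma(\frac{p-2}2)} .$$

Therefore $\|M(\boldsymbol\theta)\|=A/D\le B$. If $B<1$, then $\mathbf I-M(\boldsymbol\theta)$ is invertible, and (12) with $c=1$ shows that $IF_0(\mathbf x)\to\mathbf 0$ uniformly as $\rho\to0$. ∎

## REFERENCES

[1] M. Unser, A. C. Steven, and B. L. Trus, "Odd men out: a quantitative objective procedure for identifying anomalous members of a set of noisy images of ostensibly identical specimens," *Ultramicroscopy*, vol. 19, pp. 337–348, 1986.

[2] S. H. W. Scheres and J.-M. Carazo, "Introducing robustness to maximum-likelihood refinement of electron-microscopy data," *Acta Crystallographica Section D*, vol. 65, pp. 672–678, 2009.

[3] C. Huang and H. D. Tagare, "Robust estimation for class averaging in cryo-EM single particle reconstruction," in *Proc. Annual International Conference of the IEEE Engineering in Medicine and Biology Society*, 2014.

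[4] C. Huang and H. D. Tagare, "Robust w-estimators for cryo-EM class means," *IEEE Transactions on Image Processing*, vol. 25, no. 2, 2016.

[5] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. New York: Wiley, 1986.

[6] T. Chang and D. Ko, "M-estimates of rigid body motion on the sphere and in Euclidean space," *Annals of Statistics*, vol. 23, pp. 1823–1847, 1995.

[7] T. Chang and L.-P. Rivest, "M-estimation for location and regression parameters in group models: a case study using Stiefel manifolds," *Annals of Statistics*, vol. 29, pp. 784–814, 2001.
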